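# Records and Running Time of Hide-and-Seek under Adaptive Cooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hide-and-Seek is a simulated annealing algorithm whose temperature is the optimality gap of the best point found, divided by a constant $\alpha$. Romeijn and Smith designed it in the hope that, like Pure Adaptive Search, it would need a number of records linear in the dimension $d$. We prove this, with high probability, for $\alpha=O(d)$ and arbitrarily multimodal objectives with a Lipschitz gradient. We assume that the objective has received a small random linear perturbation and that the initial level set stays away from the boundary. The constant is polynomial in the dimensionless parameters of the problem, including the inverse accuracy. For perturbed Lipschitz objectives on convex regions with rounded corners, the expected number of records is polynomial. At zero temperature a smooth problem can require order $d^2$ records. We also locate the threshold for the total number of iterations on Lipschitz concave programs. From a uniform start, this number is polynomial in the dimension, the conditioning and the inverse accuracy if $d+5\le\alpha=O(d)$. It can be exponential in $d$ if $\alpha\le(1-\gamma)d$ for a fixed $\gamma>0$.

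**Key words.** Simulated annealing, adaptive cooling, Hit-and-Run, Pure Adaptive Search, complexity, smoothed analysis

## 1. Introduction

We study the problem

$$\max_{x\in S} f(x), \tag{P}$$

where $S\subset\mathbb R^d$ is a compact body of diameter $D$ whose boundary has measure zero, and $f$ is continuous with maximum $f^*$. An iterate of a search method is a *record* if it is better than all earlier iterates. The *gap* $y_k$ is $f^*$ minus the best value found in $k$ iterations.

Complexity results for random search concern two kinds of methods:

- ideal methods, which assume exact sampling;
- implementable methods, which run a random walk.

The model for the first kind is Pure Adaptive Search. For $L$-Lipschitz $f$ and convex $S$, it reaches gap $\varepsilon$ with an expected number of records at most $1+d\ln(LD/\varepsilon)$, however many local maxima there are (Zabinsky and Smith, 1992). Romeijn and Smith (1994b) and Shen *et al.* (2007) developed the corresponding theory for exact Boltzmann samples.

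Results of the second kind assume much more about $f$. Zabinsky *et al.* (1993) obtained $O(d^{5/2})$ iterations at zero temperature for a class of quadratic programs. Kalai and Vempala (2006) proved that a form of annealing solves convex programs in polynomial time; see also Belloni *et al.* (2015) and Abernethy and Hazan (2016). These annealing methods fix their temperatures in advance and wait at each one until the walk has mixed, relying on bounds such as those of Lovász and Vempala (2006).

Hide-and-Seek (Romeijn and Smith, 1994a) was meant to connect the two kinds. It runs a single walk, never waits for equilibrium, and uses the temperature

$$T_k=y_k/\alpha. \tag{1}$$

The published $\alpha$ is half a chi-squared quantile with $d$ degrees of freedom, so $\alpha\sim d/2$. Bélisle (1992) proved convergence, without a rate. Romeijn and Smith suggested, on heuristic and experimental grounds, that the algorithm inherits the linear record count of Pure Adaptive Search. To our knowledge, no polynomial bound in $d$ has been published for either its records or its iterations.

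We prove bounds on both.

1. Let $\alpha=O(d)$. Suppose $f$ has a Lipschitz gradient, the initial level set stays away from $\partial S$, and a small random linear function is added to $f$. Then with high probability the number of records is linear in $d$, for fixed dimensionless parameters (Theorem 3.3). No assumption is made on the number or depth of the local maxima. Under quadratic growth at the global maximum the bound is $O(d\log(1/\varepsilon))$.
2. With the same perturbation and $\alpha=O(d)$, the expected number of records is polynomial for every Lipschitz $f$ on a convex region with rounded corners. Here the constraints may be active (Theorem 3.5).
3. If $\alpha/d\to\infty$, the first result fails. At zero temperature order $d^2$ records can be needed (Proposition 3.6).
4. On Lipschitz concave or star-concave programs over convex bodies, with a uniform start, the number of iterations is polynomial in $\alpha$, the conditioning and $1/\varepsilon$ if $\alpha\ge d+5$ (Theorem 4.2). It can be exponential in $d$ if $\alpha\le(1-\gamma)d$ (Theorem 4.3).

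Pure random search also makes few records, but it needs exponential time even on concave programs. Our results show that the schedule (1) has both virtues when $d+5\le\alpha=O(d)$, and that no other order of magnitude of $\alpha$ does. The published constant is just large enough for quadratic programs, and too small by a factor of two for concave programs in general.

Section 2 defines the algorithm. Section 3 treats records and Section 4 treats iterations. Section 5 lists what remains open.

## 2. The Algorithm

### 2.1. THE TRANSITION KERNEL

Write $H=f^*-f$, so that $y_k=\min_{i\le k}H(X_i)$. Given $X_k=x$, the algorithm draws a uniform unit vector $\theta$ and then a uniform candidate $x'$ from $S\cap(x+\mathbb R\theta)$. It moves to $x'$ with probability $\min\{1,e^{(H(x)-H(x'))/T_k}\}$ and otherwise stays at $x$. The temperature may depend on the past, and $X_0$ is an interior point. Let $N_\varepsilon$ be the first $k$ with $y_k\le\varepsilon$, and let $R_\varepsilon$ be the number of records among $X_1,\dots,X_{N_\varepsilon}$.

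Let $\nu_x(A)$ be the expected length of $A\cap(x+\mathbb R\theta)$. This measure has density $(2/C_d)|x'-x|^{1-d}$, where $C_d$ is the area of the unit sphere. The candidate has law

$$q(x,dx')=1_S(x')\,\nu_x(dx')/\Lambda(x,x'),$$

where $\Lambda(x,x')\le D$ is the length of $S$ on the line through $x$ and $x'$. The density of $q$ is symmetric. For $\psi\ge0$, given the past and $X_k=x$,

$$E\psi(X_{k+1})-\psi(x)\le q\psi(x)-\Pr[\text{move}]\,\psi(x). \tag{2}$$

We call the left side the *drift* of $\psi$. Throughout, $d\ge100$, $B(z,t)$ is a closed ball, and $c,C$ are positive absolute constants that may change from line to line.

### 2.2. RANDOM LINES

LEMMA 2.1. *Let $h$ be the distance from $z\ne x$ to the line $x+\mathbb R\theta$.*

(a) $\Pr[h\le s|x-z|]\le s^{d-1}$ *for $0\le s\le1$.*

(b) $\nu_x(B(z,b))/b^d$ *is nondecreasing for $0<b\le|x-z|$.*

*Proof.* The density of $h$ is $h^{d-2}$ times a multiple of the increasing function $(|x-z|^2-h^2)^{-1/2}$. Substituting $h=bu$ shows that $b^{1-d}\Pr[h\le b]$ and $b^{-d}E\sqrt{(b^2-h^2)_+}$ are nondecreasing in $b$. □

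## 3. The Number of Records

In this section the algorithm is applied to

$$f_v(x)=f(x)+\langle v,x\rangle,\qquad v\text{ uniform in }B(0,\sigma),$$

and $H$, $y_k$, $R_\varepsilon$ refer to $f_v$. This is a smoothed analysis in the sense of Spielman and Teng (2004). If $\sigma\le\varepsilon/D$, an $\varepsilon$-maximizer of $f_v$ is a $2\varepsilon$-maximizer of $f$.

In Sections 3.1 and 3.2 we allow any schedule with

$$T_k\ge y_k/(ad) \tag{3}$$

for a constant $a>0$. This includes (1) with $\alpha\le ad$, even when $f^*$ is replaced by an upper bound.

### 3.1. SMOOTH OBJECTIVE FUNCTIONS

Fix $X_0=x_0$. The region $S$ need not be convex or connected. We assume:

(A1) $f$ is defined on $\mathbb R^d$, its gradient is $\beta$-Lipschitz, and $0<\varepsilon<\beta D^2/2$.

(A2) $B(x,r)\subset S$ whenever $x\in S$ and $f(x)\ge f(x_0)-\sigma D$.

(A3) $K\ge1$, and for each $v$ some maximizer $x^*$ of $f_v$ satisfies $\beta|x-x^*|^2\le K^2\max\{H(x),\varepsilon\}$ for all $x\in S$.

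Condition (A3) is no restriction, since it always holds with $K^2=\beta D^2/\varepsilon$. Put

$$Q=\max\{1,\ a,\ D/r,\ \beta D/\sigma\}.$$

By (A2), $B(x,r)\subset S$ whenever $x\in S$ and $H(x)\le H(x_0)$. In particular $\nabla H(x^*)=0$, so $H(x)\le\beta|x-x^*|^2/2$.

The proof has two parts. Away from critical points, a fixed fraction of the records improve the gap by order $1/d$. And at the temperature (3), the walk finds the global maximum before it comes very close to any given point.

LEMMA 3.1. *Let $t>0$ and $\delta=\beta t^2/(3d)$. Let $A$ be a Borel set on which $H<y$ and $|\nabla H|\ge\beta t$. Let $A'$ be the set of points within distance $t$ of $A$ at which $H<y-\delta$. Then $\nu_x(A)\le C\nu_x(A')$ for every $x$.*

*Proof.* For $x'\in A$ put $w=x'-x$ and $n=\nabla H(x')/|\nabla H(x')|$. We split $A$ into three parts.

Let $A_1$ be the part where $|\langle n,w\rangle|>|w|/\sqrt d$. On a line through $x$, write $h(\lambda)=H(x+\lambda\theta)$. On $A_1$ we have $|h'|\ge b:=\beta t/\sqrt d$. Let $\bar h'$ be $h'$ truncated to $[-b,b]$. The map $\lambda\mapsto\lambda-\bar h'(\lambda)/(2\beta)$ has slope at least $1/2$. On $A_1$ it lowers $h$ by at least $3b^2/(8\beta)>\delta$. Hence $\nu_x(A_1)\le2\nu_x(A')$.

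Let $A_2$ be the part of $A\setminus A_1$ where $|w|\ge t/\sqrt d$. The field $\bar n=\nabla H/\max\{|\nabla H|,\beta t\}$ is $(1/t)$-Lipschitz. So the map $x'\mapsto x'-(t/d)\bar n(x')$ is injective, with Jacobian at least $(1-1/d)^d\ge1/4$. On $A_2$ it lowers $H$ by more than $\delta$ and multiplies $|w|^2$ by at most $1+3/d$. Hence $\nu_x(A_2)\le4e^{3/2}\nu_x(A')$.

The remaining part $A_3$ has $\nu_x(A_3)\le2t/\sqrt d$. Suppose it contains a point $x'$, with its vector $n$. Let $z=x+\lambda\theta$, where $\langle n,\theta\rangle\le-7/\sqrt d$ and $t/\sqrt d\le\lambda\le2t/\sqrt d$. Then $\langle n,z-x'\rangle\le-6t/d$ and $|z-x'|\le3t/\sqrt d$. Therefore

$$H(z)<y-6\beta t^2/d+9\beta t^2/(2d),$$

and $z\in A'$. These directions have probability at least $c$, so $\nu_x(A')\ge ct/\sqrt d$. □

LEMMA 3.2. *Let $\varepsilon\le\bar y\le\beta D^2$ and $\bar y/2<H(x_0)$. Put $\rho=\sqrt{\bar y/\beta}$ and $t_0=\rho/(22Q^2)$. Let $0<t\le t_0$, and let $z\in S$ satisfy $H(z)\le\min\{\bar y,H(x_0)\}$ and $|z-x_0|>t_0$. Under (3), the probability that $X_k\in B(z,t)$ for some $k\le N_{\bar y/2}$ is at most*

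$$\eta=(4K)^d(t/t_0)^{d/2}.$$

*Proof.* Let $\psi(x)=\min\{1,(t/|x-z|)^{d/2}\}$ on $B(z,t_0)$, and $\psi=0$ elsewhere. Since $t_0\le r/2$, every line meeting $B(z,t_0)$ has $\Lambda\ge r$. Along a line at distance $h$ from $z$, the integral of $|\cdot-z|^{-d/2}$ is

$$h^{1-d/2}\int_{\mathbb R}(1+u^2)^{-d/4}\,du\le4h^{1-d/2}/\sqrt d.$$

With $b=\min\{t_0,|x-z|\}$, Lemma 2.1(a) gives

$$q\psi(x)\le\frac{8b}{r\sqrt d}\Big(\frac tb\Big)^{d/2}\Big(\frac b{|x-z|}\Big)^{d-1}. \tag{4}$$

Consider an iteration with $y_k>\bar y/2$ and $X_k=x\notin B(z,t)$.

Suppose first that $|x-z|\le t_0$, and put $\ell=\rho/(Q\sqrt d)\le r/2$. Every line through $x$ contains a segment of length $\ell$ in $S$ on which $H-H(x)\le\beta\ell^2/2\le T_k$. So

$$\Pr[\text{move}]\ge\frac{\ell}{eD}\ge\frac{8t_0}{r\sqrt d}.$$

By (2) and (4), the drift of $\psi$ is nonpositive.

Suppose next that $|x-z|>t_0$. On $B^*=B(x^*,\rho)$ we have $H\le\bar y/2$. By (A2) this ball does not meet $\partial S$, so it lies in $S$, and

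$$q(x,B^*)\ge\frac{2\rho}{dD}\Big(\frac{\rho}{|x-x^*|+\rho}\Big)^{d-1}.$$

By (A3), $|z-x^*|\le K\rho$. Thus $t_0(|x-x^*|+\rho)\le3K\rho|x-z|$, and (4) yields

$$q\psi(x)\le\sqrt d\,(3K)^{d-1}(t/t_0)^{d/2}q(x,B^*)\le\eta\,q(x,B^*).$$

A candidate in $B^*$ is accepted and brings the gap to at most $\bar y/2$. Hence $E\sum_{k<N_{\bar y/2}}q(X_k,B^*)\le1$. Since $\psi(x_0)=0$ and $\psi=1$ on $B(z,t)$, optional stopping proves the claim. □

THEOREM 3.3. *Assume (A1)–(A3) and (3), and put $J=\log_2(\beta D^2/\varepsilon)$. With probability at least $1-4J2^{-d}$ over $v$ and the run,*

$$R_\varepsilon\le C\,Q^9K^4\,d\,J.$$

*Proof.* Since $H\le\beta D^2/2$ on $S$, the run consists of at most $J$ stages. In each, $\bar y/2<y_k\le\bar y$, where $\bar y=2^j\varepsilon\le\beta D^2$ and $j\ge1$.

With probability at least $1-2^{-d}$ we have $|\nabla H(x_0)|>\sigma/2$. Assume this. Fix a stage, with $\rho$ and $t_0$ as in Lemma 3.2. It is empty unless $H(x_0)>\bar y/2$. Put

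$$t=\frac{t_0}{(32QK)^2},\qquad Z=\{z\in S:\ H(z)\le\min\{\bar y,H(x_0)\},\ |\nabla H(z)|<\beta t\}.$$

*The set $Z$ is avoided.* Take a maximal $t$-separated subset of $Z$, with $n$ points. The balls of radius $t/2$ about these points have disjoint interiors and lie in $\{x\in S:|\nabla f(x)+v|\le2\beta t\}$. By Fubini's theorem and the isodiametric inequality, that set has expected volume at most $(2\beta t/\sigma)^d\operatorname{vol}B(0,D/2)$. Markov's inequality gives $n\le(4Q)^d$, except with probability $2^{-d}$.

Every point of $Z$ is farther than $t_0$ from $x_0$, because $2\beta t_0<\sigma/2$. Apply Lemma 3.2 to the $n$ balls of radius $t$ that cover $Z$. The walk enters $Z$ by the end of the stage with probability at most $(4Q)^d(4K)^d(32QK)^{-d}=2^{-d}$.

*Records outside $Z$ are few.* Let $\delta=\beta t^2/(3d)=c\bar y/(Q^8K^4d)$. In an iteration of the stage, let $I$ indicate a record outside $Z$. Let $I'$ indicate a record that lowers the gap by more than $\delta$.

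Apply Lemma 3.1 to $A=\{x'\in S\setminus Z:H(x')<y_k\}$. By (A2), $\Lambda\ge2r$ on $A$ and $A'\subset S$. So $EI\le C_1Q\,EI'$ given the past, for an absolute constant $C_1\ge1$. Define $s$ by $e^s-1=(1-e^{-1})/(C_1Q)$. Since

$$e^{sI-I'}\le1+(e^s-1)I-(1-e^{-1})I',$$

the process $\exp(s\sum I-\sum I')$ is a supermartingale. Also $\sum I'\le\bar y/\delta$. So, except with probability $e^{-d}$,

$$\sum I\le(\bar y/\delta+d)/s\le CQ^9K^4d.$$

Summing over the stages completes the proof. □

REMARKS ON THEOREM 3.3.

1. Taking $K^2=\beta D^2/\varepsilon$ gives a linear bound in $d$ under (A1) and (A2) alone.
2. If $H(x)\ge\mu|x-x^*|^2$ on $S$ for all $v$, one may take $K^2=\beta/\mu$. The bound is then $O(d\log(1/\varepsilon))$, as for Pure Adaptive Search.
3. The perturbation serves only to keep $x_0$ away from $Z$ and to cover $Z$ by $(4Q)^d$ balls. The latter is a quantitative Sard estimate in the spirit of Yomdin (1983). The proof applies to any unperturbed function with these two properties.

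### 3.2. LIPSCHITZ OBJECTIVE FUNCTIONS

We now drop smoothness and allow active constraints. Lemma 3.1 is replaced by the fact that a randomly perturbed function has no large plateau. The proof uses the gradient map of a convex function, as in Aleksandrov's maximum principle (see Gilbarg and Trudinger, 1983, Section 9.1).

LEMMA 3.4. *Let $S\subset B(0,1)$, let $\mu$ be a measure on $S$ with density at most $M$, and let $0<V_0\le\mu(S)$. Put $V(\ell)=\mu\{f_v>\ell\}$. The probability that some $\ell_0$ has $V(\ell_0)\ge V_0$ and $V(\ell_0+\delta)<V(\ell_0)/2$ is at most*

$$16\Big(\frac{8\pi e\delta}{\sigma}\Big)^d\Big(\frac M{V_0}\Big)^2\Big(1+\ln\frac{\mu(S)}{V_0}\Big).$$

*Proof.* Let $\chi$ have derivative $\chi'(u)=\min\{u_+,2\delta\}$. The function

$$\Psi(v,\ell)=\int\chi(f_v-\ell)\,d\mu$$

is convex with a Lipschitz gradient. Write the gradient as $(w,-b)$. Then $|w|\le b\le2\delta V(\ell)$.

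At almost every $(v,\ell)$, the Hessian is the integral of $(x,-1)(x,-1)^{\mathsf T}$ over the layer $\{\ell<f_v\le\ell+2\delta\}$. Its determinant is $m^{d+1}\det\Sigma$, where $m$ is the mass of the layer and $\Sigma$ is the covariance of $\mu$ conditioned on it.

Suppose $v$ is bad, as witnessed by $\ell_0$, and let $\ell_0-\delta<\ell<\ell_0$. With $b_0=2\delta V_0$,

$$m\ge V(\ell)/2\ge\max\{b,b_0\}/(4\delta).$$

The conditioned measure has density at most $2M/V_0$. Since the Gaussian maximizes entropy for a given covariance, $\det\Sigma\ge(2\pi e)^{-d}(V_0/2M)^2$.

The gradient of a convex function is injective where the Hessian is nonsingular. The area formula therefore gives

$$\frac{\delta\operatorname{vol}\{v\text{ bad}\}}{(4\delta)^{d+1}(2\pi e)^d}\Big(\frac{V_0}{2M}\Big)^2\le\int_{|w|\le b\le2\delta\mu(S)}\frac{dw\,db}{\max\{b,b_0\}^{d+1}}.$$

The right side is at most $(1+\ln(\mu(S)/V_0))\operatorname{vol}B(0,1)$. □

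THEOREM 3.5. *Let $S$ be convex and a union of balls of radius $r$. Let $f$ be $L$-Lipschitz on $S$, let $\sigma\le L$, and put $Q=\max\{1,a,D/r,LD/\varepsilon,L/\sigma\}$. For $v$ outside a set of probability $2^{-d}$, every starting point and every schedule satisfying (3) give*

$$ER_\varepsilon\le(dQ)^C.$$

*Proof.* Normalize so that $D=L=1$ and $0\in S$. Then $H$ is $2$-Lipschitz, and we may assume $\varepsilon\le2$.

*Moves.* Each $x\in S$ lies in a ball of radius $r$ inside $S$. So there is a unit vector $n$ such that the chord through $x$ in direction $\theta$ has length at least $2r|\langle n,\theta\rangle|$. We have $|\langle n,\theta\rangle|\ge1/d$ with probability at least $1/2$. Hence, before time $N_\varepsilon$,

$$\Pr[\text{move}]\ge m:=\frac1{2e}\min\Big\{\frac{\varepsilon}{2ad},\frac rd\Big\}.$$

*Short steps.* For $s\in(0,1)$ write $q=q_0+q_1$, where $q_0$ consists of the steps shorter than $s$. Put $\phi_x(x')=\max\{|x'-x|,s\}^{1-d}$. We claim that

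$$q_01\le C\sqrt{ds/r},\qquad q_0\phi_x\le Cd^{3/2}\sqrt{s/r}\;\phi_x. \tag{5}$$

From a point $x'$, in direction $\theta$, a short step has probability at most $(s/(r|\langle n,\theta\rangle|))^{1/2}$. Put $\phi^*(\theta)=\sup_{|\lambda|\le s}\phi_x(x'+\lambda\theta)$. Since $\ln\phi_x$ is $(d/s)$-Lipschitz, $\ln\phi^*$ is $d$-Lipschitz. Along each meridian across the band $|\langle n,\theta\rangle|<1/d$, both $\phi^*$ and the density of $\langle n,\theta\rangle$ vary by a bounded factor. Therefore

$$E\big[|\langle n,\theta\rangle|^{-1/2}\phi^*\big]\le C\sqrt d\,E\phi^*,$$

and the same holds with $1$ in place of $\phi^*$.

For $|\lambda|\le s$ we have $E\phi_x(x'+\lambda\theta)\le2\phi_x(x')$. This is clear if $|x'-x|\le s$. Otherwise use

$$\phi_x(x'+\lambda\theta)\le2|x'+\lambda\theta-x|^{2-d}/|x'-x|$$

and the mean value property of the harmonic function $|\cdot|^{2-d}$. A grid of $2d+1$ values of $\lambda$ now gives $E\phi^*\le Cd\,\phi_x(x')$, which proves (5).

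Fix $s=(dQ)^{-C}$ so that both coefficients in (5) are at most $m/2$.

*No plateaus.* Let $A_y=\{x'\in S:H(x')<y\}$ and $U_x(y)=(2/C_d)\int_{A_y}\phi_x$. For $y>\varepsilon$, the set $A_y$ contains a ball of radius $r\varepsilon/2$. Also $\phi_x\ge1$ on $S$.

Apply Lemma 3.4 with density $\phi_x$, $M=s^{1-d}$ and $V_0=(r\varepsilon/\sqrt d)^d$, for each $x$ in an $(s/d)$-net of $S$. The size of the net, $M$, $\mu(S)$ and $1/V_0$ are all at most $(dQ)^{Cd}$. So some $\delta=(dQ)^{-C}$ makes the total failure probability at most $2^{-d}$. Moving $x$ by $s/d$ changes $\phi_x$ by at most a factor $e$. For the remaining $v$, therefore,

$$U_x(y)\le2e^2U_x(y-\delta)\le2e^2q(x,A_{y-\delta})\qquad(x\in S,\ y>\varepsilon). \tag{6}$$

*Counting.* Define

$$\Phi_y=\sum_{j\ge1}(q_0/m)^j1_{A_y}.$$

Then $0\le\Phi_y\le1$, the function $\Phi_y$ increases with $y$, and $q_0\Phi_y=m\Phi_y-q_01_{A_y}$. By (5) and the symmetry of $q_0$, we have $\int_S\phi_x\Phi_y\le\int_{A_y}\phi_x$.

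Long steps have $\Lambda\ge s$ by convexity. So $q_1\Phi_y(x)$ and $q_1(x,A_y)$ are both at most $U_x(y)/s$. By (2) and (6), when $X_k=x$ and $y_k=y>\varepsilon$,

$$q(x,A_y)+E\Phi_{y_{k+1}}(X_{k+1})-\Phi_y(x)\le\frac{2U_x(y)}s\le\frac{4e^2}s\,q(x,A_{y-\delta}).$$

The first term is the probability of a record. At most $2/\delta$ records lower the gap by more than $\delta$. Summing over $k<N_\varepsilon$ gives $ER_\varepsilon\le1+8e^2/(s\delta)$. □

### 3.3. TEMPERATURES THAT ARE TOO LOW

Let $S=B(0,10)$, $|x_0|=1$, $\sigma=1/100$, $\varepsilon=1$ and

$$f(x)=-|x|^2+40\,(1-|x-6e_1|^2)_+^2.$$

Conditions (A1)–(A3) hold with absolute constants.

PROPOSITION 3.6. *Let $d\ge C$ and $C\le a\le\infty$. If $T_k\le y_k/(ad)$ for all $k$, then for every $v$, with probability at least $1/2$,*

$$R_\varepsilon\ge c\,d\min\{d,\ln a\}.$$

*Proof.* Outside $B(6e_1,1)$ the gap exceeds $1$, and $f_v$ is a constant minus $u(x)=|x-v/2|^2$. Until a candidate falls in that ball, the run agrees with a run on the objective $-u$. We study the latter. Note that $T_k\le17/(ad)$.

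While $u<9$, all chords have length between $19$ and $20$. Put $b=|\langle x-v/2,\theta\rangle|$. Along the line, the decreases of $u$ integrate to $4b^3/3$. The increases, weighted by their acceptance probabilities, integrate to at most $CT_k^{3/2}$. Also $Eb^3\ge(u/d)^{3/2}$. Hence the drift of $u$ is at most $-c(u_0/d)^{3/2}$ when

$$u_0<u<9,\qquad u_0=\max\{C/a,\ 2^{-d/2}\}.$$

Thus $u$ leaves this interval in expected time at most $Cd^{3/2}2^{3d/4}$. It leaves upwards with probability less than $1/8$. By Lemma 2.1(a), each candidate in the meantime falls in $B(6e_1,1)$ with probability at most $2^{1-d}$. So with probability at least $3/4$ the run first reaches $u\le u_0$.

By Lemma 2.1(b), a record multiplies the best value of $u$ by less than $s^2$ with conditional probability at most $(20/19)s^d$. Each record therefore lowers its logarithm by at most $3/d$ in conditional expectation. By Markov's inequality, $cd\ln(1/u_0)$ records suffice to reach $u_0$ with probability at most $1/4$. □

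For a fixed large $a$, this also shows that the order $d$ in Theorem 3.3 cannot be improved.

## 4. The Number of Iterations

No perturbation is used in this section. Let $S$ be convex and contain a ball of radius $r$. Let $f$ be $L$-Lipschitz on $S$, and assume that for some maximizer $x^*$ and some $p>0$,

$$H(x^*+s(x-x^*))\le s^pH(x)\qquad(x\in S,\ 0\le s\le1). \tag{7}$$

For $p=1$ this is star-concavity, which includes concavity. For $p=2$ it includes concave quadratics whose unconstrained maximizer is feasible. Letting $s\to1$ shows that $pH\le LD$.

### 4.1. REACHING A LEVEL SET AT A FIXED TEMPERATURE

Let $P_T$ be the kernel at temperature $T$. It is self-adjoint on $L^2(\pi)$, where $\pi=e^{-H/T}1_S$.

We bound a hitting time rather than a mixing time, as Zhang *et al.* (2017) did for Langevin dynamics. The proof uses a test function with mean zero along lines. Kook and Vempala (2026) used certificates of that type for the spectral gap of Hit-and-Run. Ours is explicit and is built from the quantile of the current point on its line.

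PROPOSITION 4.1. *Let $0<m\le d$ and $py/T\ge d+4+m$, and put $A=\{x\in S:H(x)>y\}$. If $A$ is nonempty, the norm of $1_AP_T1_A$ on $L^2(\pi)$ is at most*

$$1-c\,m^2\Big(\frac T{LD}\Big)^3\Big(\frac rD\Big)^2.$$

*Proof.* We have $T\le py/d\le LD/d$. Shrink the inscribed ball towards $x^*$ by the factor $\tau=mT/(2LD)\le m/(2d)$. This gives a ball $B(z,\rho)\subset S$ with $\rho=\tau r$. By (7) and the Lipschitz condition, for $z'\in B(z,\rho)$, $x\in S$ and $0\le s\le1$,

$$H((1-s)x+sz')\le(1-s)^pH(x)+smT/2. \tag{8}$$

*Step 1: a random segment.* Take independent $g$, $U$ and $V$. Here $g$ is a standard Gaussian vector, $U$ is uniform on $[-\frac12,\frac12]$, and $V$ has density $3V^{-4}$ on $[1,\infty)$. Put $t=DV/d$, so that $\rho/t\le m/2$.

For $x$ in the interior of $S$, let $\mu$ be the probability measure on $[t(U-\frac12),t(U+\frac12)]$ with density proportional to $\pi(x+\lambda g)$. Give $x$ the measure $\pi$, and let $\Pi$ be conditional expectation given the segment, that is, given $(g,t,x+tUg)$. It averages over the replacements $(x,U)\mapsto(x+\lambda g,U-\lambda/t)$ with $\lambda\sim\mu$. Below, $E$ averages over $g,U,V$ only.

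Define

$$F=\mu(\lambda>0),\qquad b=\iint_{\lambda\lambda'<0}|\lambda-\lambda'|\,d\mu\,d\mu=2\int\big((1-F)\lambda_++F\lambda_-\big)\,d\mu,$$

$$\psi=(2F-1)\big(\langle g,z-x\rangle+\rho U\big)-\big(|g|^2+\rho/t\big)b+\rho\big(\tfrac1{12}-(F-\tfrac12)^2\big).$$

We claim that $\Pi\psi=0$. Given the segment, $F$ is uniform on $[0,1]$, so the last term has mean zero. Let $\lambda_0,\lambda_1,\lambda_2$ be independent with law $\mu$, and let $\Gamma$ be the mean of $|\lambda_1-\lambda_2|$. The mean of the first term is $|g|^2+\rho/t$ times the mean of $-\lambda_0\operatorname{sign}(\lambda_1-\lambda_0)$, which is $\Gamma/2$. The mean of $b$ is one third of the mean range of the three points, which is also $\Gamma/2$. This proves the claim.

*Step 2: turning the line.* Fix $x,U,t$. The integrals of $\pi(x+\lambda g)$ over the positive and negative parts of the interval are locally Lipschitz in $g$. So is $F$.

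Let $w=z'-x$ with $z'\in B(z,\rho)$. For small $s>0$ and $\xi=\lambda/(1-s\lambda)$,

$$x+\lambda(g+sw)=(1-s\lambda)(x+\xi g)+s\lambda z',\qquad d\lambda=(1+s\xi)^{-2}d\xi.$$

For $\lambda>0$, the left side lies between $x+\xi g$ and $z'$, and the range of $\xi$ contains that of $\lambda$. For $\lambda<0$, the point $x+\xi g$ lies between the left side and $z'$, and the range of $\xi$ is contained in that of $\lambda$.

Put $G=pH/T-m/2-2$. By (8) and the convexity of $S$, the derivative at $s=0$ of the positive mass is at least $\int\lambda_+G\pi\,d\lambda$. That of the negative mass is at most $-\int\lambda_-G\pi\,d\lambda$. Here $G$ and $\pi$ are evaluated at $x+\lambda g$.

On $A$ we have $G\ge G_0:=d+2+m/2$, and on all of $S$ we have $G\ge G_0-3d$. With $\zeta=\Pi1_{S\setminus A}$, for almost every $g$,

$$\langle\nabla_gF,w\rangle\ge\int\big((1-F)\lambda_++F\lambda_-\big)G\,d\mu\ge G_0b/2-3dt\zeta.$$

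This holds for all $z'\in B(z,\rho)$. Hence

$$\langle\nabla_gF,z-x\rangle\ge\rho|\nabla_gF|+G_0b/2-3DV\zeta. \tag{9}$$

*Step 3: the mean of $\psi$ at a point.* Condition on $V$. We use three facts.

(i) A set of Gaussian measure $u$ has Gaussian perimeter at least $\sqrt{2/\pi}\min\{u,1-u\}$. By the coarea formula, $2E_g|\nabla_gF|\ge\operatorname{Var}_gF$, since $0\le F\le1$.

(ii) $F$ is nondecreasing in $U$, so $E_U[(2F-1)U]\ge\operatorname{Var}_UF$. Indeed, equality holds for indicators of half-lines, and variance is convex.

(iii) The symmetry $(g,U)\mapsto(-g,-U)$ gives $EF=\frac12$. By the Efron–Stein inequality, $E(F-\frac12)^2\le E\operatorname{Var}_gF+E\operatorname{Var}_UF$.

See Boucheron *et al.* (2013) for the inequalities quoted in (i) and (iii). Gaussian integration by parts gives $E[(2F-1)\langle g,z-x\rangle]=2E\langle\nabla_gF,z-x\rangle$. Combine this with (9) and (i)–(iii), and average over $V$:

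$$E\psi\ge\rho/12+E[(d+2-|g|^2)b]-6D\,E[V\zeta].$$

The middle term is nonnegative. To see this, let $\bar b(\ell)$ be the mean of $b$ when $g$ is a uniform unit vector and $t=\ell$. By scaling,

$$E[b\mid|g|=s]=\frac1sE\,\bar b(sDV/d)=3(D/d)^3s^2\int_{sD/d}^\infty\bar b(\ell)\ell^{-4}d\ell.$$

This is $s^2$ times a nonincreasing function of $s$. Under the Gaussian law reweighted by $|g|^2$, the mean of $|g|^2$ is $d+2$. Chebyshev's association inequality gives $E[|g|^2b]\le(d+2)Eb$. Thus at every interior point $x$,

$$E\psi\ge\rho/12-6D\,E[V\zeta]. \tag{10}$$

*Step 4: duality.* Let $h\in L^2(\pi)$ vanish outside $A$, and put $\mathcal V=\int E(h-\Pi h)^2d\pi$. Let $M$ be the supremum of $|\psi|$ over the segment. Since $b\le t/2$,

$$M\le|\langle g,z-x\rangle|+2|g|^2t+2\rho,$$

so $EM^2\le CD^2$. By $\Pi\psi=0$ and the Cauchy–Schwarz inequality,

$$\int h^2E\psi\,d\pi=\int E[(h-\Pi h)(h+\Pi h)\psi]\,d\pi\le CD\,\mathcal V^{1/2}\|h\|.$$

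Since $h=0$ outside $A$, we have $(\Pi h)^2\le(1-\zeta)\Pi(h^2)$. This gives $\int h^2E\zeta\,d\pi\le\mathcal V$, and so $\int h^2E[V\zeta]\,d\pi\le\sqrt3\,\mathcal V^{1/2}\|h\|$. With (10), we obtain

$$\mathcal V\ge c(\rho/D)^2\|h\|^2. \tag{11}$$

*Step 5: the Metropolis kernel.* Conditioning on the whole chord instead of the segment can only increase $\mathcal V$. If $\bar\pi$ is the average of $\pi$ over the chord through $x$ and $x'$, this says

$$\mathcal V\le\frac12\iint(h(x)-h(x'))^2\,\frac{\pi(x)\pi(x')}{\bar\pi}\,q(x,dx')\,dx.$$

On a fraction at least $T/(LD)$ of the chord, $H$ is within $T$ of its minimum over the chord. Hence

$$\frac{\pi(x)\pi(x')}{\bar\pi}\le\frac{eLD}{T}\min\{\pi(x),\pi(x')\},$$

and $\mathcal V\le(eLD/T)\langle h,(I-P_T)h\rangle$. The operator $1_AP_T1_A$ is self-adjoint and preserves positivity, so its norm is the supremum of its Rayleigh quotient. The result follows from (11). □

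### 4.2. THE ADAPTIVE SCHEDULE

Under (1) the temperature depends on the path, so the iterates alone do not form a Markov chain. We remove this dependence by summing over all rounded histories of the gap.

THEOREM 4.2. *Assume the conditions stated at the start of Section 4. Use the schedule (1) with $\alpha\ge1$ and $p\alpha\ge d+5$. For $0<\varepsilon<\max H$, put*

$$m=\tfrac12\min\{p\alpha-d-4,\ d\},\qquad\kappa=c\,m^2\Big(\frac{\varepsilon}{\alpha LD}\Big)^3\Big(\frac rD\Big)^2.$$

*If $X_0$ has density at most $W/\operatorname{vol}S$, then*

$$\Pr[N_\varepsilon>N]\le\sqrt W\,e^{-\kappa N/4}\qquad\text{for all }N\ge C\kappa^{-2}\ln^2(1/\kappa).$$

*Proof.* Since $p\varepsilon\le LD$, we have $\varepsilon/(\alpha LD)\le1/d$. So $\kappa\le c(m/d)^2\varepsilon/(\alpha LD)$.

Put $\ell_j=\varepsilon(1+\kappa/2)^j$ and $t_j=\ell_j/\alpha$. Let $J$ be the first index with $\ell_J\ge LD$. Then $J\le C\kappa^{-1}\ln(1/\kappa)$. Say that the gap has index $j$ if $\ell_{j-1}<y_k\le\ell_j$.

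At index $j$ we have $T_k\le t_j\le(1+\kappa/2)T_k$. A move is no more likely at temperature $T_k$ than at $t_j$. For rejections, concavity gives $1-e^{-\Delta/T_k}\le(t_j/T_k)(1-e^{-\Delta/t_j})$ for $\Delta\ge0$. Thus, as kernels,

$$P_{T_k}\le(1+\kappa/2)P_{t_j}. \tag{12}$$

Fix a sequence of indices $J\ge j_0\ge\dots\ge j_N\ge1$. There are at most $(N+2)^J$ such sequences. Let $A_j=\{H>\ell_{j-1}\}$ and $A_j'=\{\ell_{j-1}<H\le\ell_j\}$. Let $\mu_0$ be the law of $X_0$ restricted to $A'_{j_0}$. Let $\mu_{k+1}$ be $\mu_kP_{t_{j_k}}$, restricted to $A_{j_k}$ if $j_{k+1}=j_k$, and to $A'_{j_{k+1}}$ otherwise. By (12) and induction, the gap follows this sequence with probability at most $(1+\kappa/2)^N\mu_N(S)$.

For a measure with density $\varrho$, put $\|\varrho\|_j^2=\int\varrho^2e^{H/t_j}$. Initially $\|\mu_0\|_{j_0}^2\le e^\alpha W/\operatorname{vol}S$.

We have $p\ell_{j-1}/t_j=p\alpha/(1+\kappa/2)\ge d+4+m$. By Proposition 4.1, a step that keeps the index multiplies the norm by at most $1-\kappa$.

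A step from index $j$ to $i<j$ ends in $\{H\le\ell_i\}$. It multiplies the squared norm by at most

$$e^{\ell_i(1/t_i-1/t_j)}=e^{\alpha(1-\ell_i/\ell_j)}\le(\ell_j/\ell_i)^\alpha.$$

These factors telescope. Finally, $\mu_N(S)\le\|\mu_N\|_{j_N}\sqrt{\operatorname{vol}S}$. Altogether,

$$\Pr[N_\varepsilon>N]\le(N+2)^J(1+\kappa/2)^N(1-\kappa)^{N-J}\sqrt W\,(2eLD/\varepsilon)^{\alpha/2}.$$

Both $\alpha$ and $LD/\varepsilon$ are at most $1/\kappa$, so the claim follows. □

REMARKS ON THEOREM 4.2.

1. A uniform start has $W=1$. A start uniform in the inscribed ball has $W\le(D/r)^d$, which also gives a polynomial bound.
2. For concave $f$, a uniform start and $\alpha=2d$, the bound is $O(d^2\ln^2d)$ iterations for fixed $LD/\varepsilon$ and $D/r$.
3. Methods built for concave or star-concave programs achieve a polylogarithmic dependence on $\varepsilon$ and $r$ (Kalai and Vempala, 2006; Lee and Valiant, 2016). Theorem 4.2 does not compete with them in that respect. It concerns the unmodified general-purpose algorithm.

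### 4.3. TEMPERATURES THAT ARE TOO HIGH

Let $S=B(0,1)$. Let $H(x)=|x|^p$ if $p\ge1$, and $H(x)=\min\{|x|^p,4^{1-p}|x|\}$ if $p<1$. This function is Lipschitz, satisfies (7), and equals $|x|^p$ for $|x|\ge1/4$.

THEOREM 4.3. *On this problem, let $X_0$ be uniform and $\varepsilon=2^{-p}$. Suppose $T_k\ge y_k/\alpha$, where $p\alpha\le(1-\gamma)d$ and $0<\gamma<1$. Then*

$$\Pr[N_\varepsilon\le N]\le2(N+1)\exp\Big(-\frac{\gamma^2d}{16(p+1)}\Big).$$

*Proof.* Put $b=e^{\gamma/(4p+4)}$, $n=\gamma d/2$ and $\psi(x)=\min\{1,(2|x|)^{-n}\}$. Note that $b^2<2$. Before time $N_\varepsilon$ we have $|X_k|>1/2$ and $T_k\ge2^{-p}/\alpha$. We show that the drift of $\psi$ is then at most $2b^{-n/2}$.

If $|x|>b/2$, Lemma 2.1(a) shows that the next point has norm at least $\sqrt b/2$, except with probability $b^{-(d-1)/2}$. The bound follows.

Let $1/2<|x|\le b/2$. Candidates of norm below $|x|/b$ contribute at most $b^{1-d}$. Those of norm above $b|x|$ contribute at most $0$. Pair each $x'$ with $|x'|=s|x|$, $1<s\le b$, with its inverse $x''=x'/s^2$. Both lie in $S$.

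The inversion has Jacobian $s^{-2d}$, and $|x''-x|=|x'-x|/s$. The line through $x$ and $x''$ is closer to the origin than the line through $x$ and $x'$, by the factor $s$. Its chord is therefore at least as long. Hence

$$q(x,dx'')\le s^{-d-1}q(x,dx').$$

The candidate $x'$ is accepted with probability at least $s^{-(d-n)}$, because

$$|x|^p(s^p-1)/T_k\le p\alpha\,b^{2p}\ln s\le(1-\gamma)e^{\gamma/2}d\ln s\le(d-n)\ln s.$$

The pair thus contributes at most

$$\psi(x)\big[(s^n-1)s^{-d-1}-(1-s^{-n})s^{n-d}\big]\,q(x,dx')\le0.$$

This proves the drift bound. Also $E\psi(X_0)\le b^{-n/2}+(\sqrt b/2)^d\le2b^{-n/2}$. Since $\psi=1$ at time $N_\varepsilon$, optional stopping completes the proof. □

With the $0.99$ quantile used by Romeijn and Smith (1994a), $2\alpha-d$ is asymptotically a positive multiple of $\sqrt d$. For large $d$, their schedule therefore satisfies Theorem 4.2 with $p=2$. It is polynomial on the quadratic programs from which it was derived. By Theorem 4.3 with $p=1$, it needs exponential time to maximize $-|x|$ over a ball. Halving their temperature makes Theorem 4.2 apply to every Lipschitz concave program.

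## 5. Concluding Remarks

A temperature of order gap$/d$ is bounded on both sides for separate reasons. At much lower temperatures, the walk spends records on approaching local maxima too closely. Above gap$/d$ by a constant factor, the growth of volume can outweigh the slope of a concave objective. In between, Hide-and-Seek has a linear record count on perturbed smooth problems with inactive constraints, and a polynomial running time on concave problems. Neither proof needs the walk to reach equilibrium.

We have not proved a linear record count for nonsmooth objectives or active constraints. Theorem 3.5 gives only a polynomial of high degree there, and it excludes sharp corners. We have also not determined whether the perturbation can be dropped. Finally, Theorem 4.2 uses the value $f^*$, and it would be useful to have an estimator of $f^*$ that keeps the temperature within the required range.
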